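# Timing Leakage of Blinded Montgomery Exponentiation without Bucketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the information that repeated timing measurements reveal about an $N$-bit exponent protected only by message blinding. We consider square-and-multiply with Montgomery arithmetic, a squarefree modulus with large prime factors, and a uniformly blinded base. The running time is determined by the numbers of multiplications and of extra reductions. No randomness assumption is made on intermediate values. Instead we prove that, for all but a $2^{-\Omega(\sqrt N)}$ fraction of the exponents, the distribution of the running time is within $2^{-\Omega(\sqrt N)}$ of the one predicted by Schindler's stochastic model. On these exponents, the min-entropy leakage after $n$ measurements is $O(\log N)$ when $n$ is bounded by a fixed polynomial in $N$, and $O(\log N\cdot\log^2(nN))$ for every $n$. The known general bounds are trivial after $O(N)$ measurements. We also show that the number of indistinguishability classes is superpolynomial, so that more than the Hamming weight leaks. Finally, in this timing model, blinded RSA with a uniformly random private exponent keeps its one-wayness and unforgeability properties against polynomial-time timing attackers. The results are asymptotic, and do not cover RSA with a small fixed public exponent.

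**Keywords:** quantitative information leakage, timing attacks, blinding, hidden Markov models, exponential sums.

## 1 Introduction

Together with his timing attack on modular exponentiation, Kocher [15] proposed a countermeasure called *blinding*: the base is randomized before the exponentiation, and the randomization is removed afterwards. The attacker then obtains independent samples from a distribution of running times. This distribution still depends on the secret exponent, and the question is how much many samples can reveal.

Quantitative information flow has given two answers. The first bounds the leakage in terms of the number of possible running times [16,17,25]. It is useful when that number is made small by *bucketing*, that is, by delaying each reply until one of a few fixed instants. Without bucketing, these bounds reach the key length $N$ after $O(N)$ measurements.

The second answer is due to Boreale, Pampaloni and Paolini [4]. They show that, for a uniform prior, min-entropy leakage under repeated observations converges to $\log K$, where $K$ is the number of distinct rows of the channel matrix. For exponentiation they assume that the time depends on the key only through its Hamming weight. This gives $K\le N+1$, and suggests that blinding suffices by itself. The assumption, however, excludes the effect used by the attacks in [6,22]. A Montgomery multiplication [20] ends with a conditional subtraction, the *extra reduction*. Whether it occurs depends on the intermediate values, hence on all the key bits processed so far.

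We prove that blinding suffices, asymptotically and for almost all exponents, when extra reductions are taken into account. Our setting is left-to-right square-and-multiply modulo a squarefree number with large prime factors, such as a prime or an RSA modulus. The base is a uniformly random unit. From each execution the attacker learns the exact total numbers of multiplications and of extra reductions, and nothing else. We obtain the following results.

- For all but a $2^{-\Omega(\sqrt N)}$ fraction of the keys, the timing distribution is negligibly close to that of a hidden Markov model with independent intermediate values (Theorem 1). We call such keys *good*.
- On good keys, $N^a$ measurements leak $O_a(\log N)$ bits, and $n$ measurements leak $O(\log N\cdot\log^2(nN))$ bits for every $n$ (Theorem 2). A one-try attack on a uniformly random key thus has negligible success probability up to $2^{\Omega(\sqrt{N/\log N})}$ measurements.
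- For every $A$, polynomially many measurements leak at least $A\log N$ bits (Theorem 3). Hence $K$ is superpolynomial in $N$.
- If keys are good with overwhelming probability, a game that no efficient attacker wins with non-negligible probability stays so when timings are disclosed (Theorem 4). This applies to RSA with a uniformly random private exponent, with or without the Chinese Remainder Theorem (CRT).

The main difficulty lies in Theorem 1. All the intermediate values are powers of one random base, and for full-length keys their exponents are too large for Weil's bound. We use the randomness of the key to replace these values by independent ones, one round at a time.

*Related work.* Min-entropy leakage is due to Smith [26]. Köpf and Dürmuth [16] bound the Shannon leakage of a blinded implementation with set of observables $\mathcal O$ by $|\mathcal O|\log(n+1)$. Köpf and Smith [17] obtain $\log\binom{n+|\mathcal O|-1}{n}$ for min-entropy leakage and derive cryptographic guarantees for bucketed implementations. Smith and Smith [25] sharpen this bound. These results hold for every channel and every key. Ours use the structure of the algorithm and exclude a negligible fraction of the keys.

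The model with independent intermediate values is Schindler's [22,23]. Sato, Schepers and Takagi [21] analyse the frequency of extra reductions in single operations. We know of no earlier proof of the model for the total time of a full-length exponentiation. Blinding the exponent instead of the base does not stop timing attacks [24]. Blinding the base does not stop an attacker who observes individual extra reductions [11].

Several of our techniques have earlier sources. Exponential sums with a bounded number of terms of large degree are treated in [5,7], whereas our sums have about $\sqrt N$ terms. Lemma 1 is an explicit form of Hooley's method of moments [14]. The averaging over small dilations in Lemma 2 follows an idea of Garaev [12]. The factorization in Lemma 4 is a version of Heinrich's method for $m$-dependent variables [13]. Covering families of distributions by matching moments or Fourier data is known for sums of independent variables [8,10]. That a logarithmic amount of leakage can be guessed in a reduction is folklore.

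*Structure of the paper.* Section 2 fixes notation and states the results we quote. Section 3 defines the channel. Section 4 reduces it to the hidden Markov model. Section 5 proves the upper and lower bounds on leakage. Section 6 gives the cryptographic application, and Section 7 discusses limitations and open problems.

## 2 Notations and Preliminary Notions

We write $\log$ for the base 2 logarithm, $\mathrm i$ for the imaginary unit, and $\psi_m(t)=\exp(2\pi\mathrm it/m)$. The symbol $\mathbb E_x$ denotes the uniform average over the range of $x$.

The indicator of an interval of $\mathbb Z_M$ is a linear combination of the characters $t\mapsto\psi_M(at)$, and the moduli of its coefficients sum to at most $2+\ln M$. We call such a sum of moduli the *mass* of a linear combination.

Let $p$ be a prime. A nonconstant $G\in\mathbb F_p[X,Y]$ is *indecomposable* if it is not of the form $u(G_1(X,Y))$ over $\overline{\mathbb F}_p$ with $\deg u\ge2$. For $a\in\mathbb F_{p^\nu}$ let
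$$S_\nu(a)=\sum_{x,y\in\mathbb F_{p^\nu}}\psi_p\big(\mathrm{Tr}(aG(x,y))\big),$$
where $\mathrm{Tr}$ is the trace to $\mathbb F_p$. We use four published facts, in which $d\geq1$ is the degree of the polynomial concerned.

**(F1)** (Weil; [18, Thm. 5.38].) If $h\in\mathbb F_p[X]$ and $d<p$, then $|\sum_{x\in\mathbb F_p}\psi_p(h(x))|\le(d-1)\sqrt p$. In particular $|\mathbb E_{x\in\mathbb F_p^*}\psi_p(h(x))|\le2d/\sqrt p$.

**(F2)** (Weil; see [1].) For $q$ large in terms of $d$, an absolutely irreducible polynomial in $\mathbb F_q[X,Y]$ has between $q-d^2\sqrt q$ and $q+d^2\sqrt q$ zeros in $\mathbb F_q^2$.

**(F3)** (Stein, Lorenzini [19]; see [2, §1].) If $G$ is indecomposable, then $G-t$ is absolutely irreducible for all but at most $d-1$ values $t\in\overline{\mathbb F}_p$.

**(F4)** (Bombieri [3], Deligne [9]; see also [27, §1.3].) There are distinct nonzero algebraic numbers $z_j$ and nonzero integers $\epsilon_j$, with $\sum_j|\epsilon_j|\le(4d+5)^2$, such that $S_\nu(1)=\sum_j\epsilon_jz_j^\nu$ for all $\nu\ge1$. For each $j$ there is an integer $w_j$ such that all conjugates of $z_j$ have modulus $p^{w_j/2}$.

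## 3 The Timing Channel, Leakage, Profiles

Fix a constant $0<\alpha\le1/4$. A triple $(N,M,R)$ is *admissible* if:

- $M>1$ is odd and squarefree, its prime factors are at least $2^{\alpha N}$, and $\log M\le N^{1/\alpha}$;
- $R$ is a power of 2, and $\gamma\triangleq M/R$ lies in $[\alpha,1)$.

Throughout, the triple is admissible and $N$ is sufficiently large. Constants, and the meaning of "sufficiently large", depend only on $\alpha$ and on parameters declared fixed.

A key $k\in\{0,1\}^N$ stands for the exponent with binary expansion $1k_1\cdots k_N$. Its Hamming weight is $|k|$. Put $e_0=1$ and $e_j=2e_{j-1}+k_j$, so that $2^j\le e_j<2^{j+1}$.

The Montgomery product of $a,b\in\{0,\dots,M-1\}$ is $abR^{-1}\bmod M$. To obtain it, one computes $s=(ab+tM)/R$, where $t=-abM^{-1}\bmod R$, and subtracts $M$ if $s\ge M$. Since $ab/R\le s<ab/R+M$, this extra reduction occurs exactly when the result is less than $ab/R$ (cf. [22]).

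Let the blinded base $x$ be uniform in $\mathbb Z_M^*$. For $f\ge1$ put
$$X_f=Rx^f\bmod M,\qquad U_f=X_f/M.$$
Round $j$ of the algorithm starts from $X_e$, where $e=e_{j-1}$, and squares it to obtain $X_{2e}$. If $k_j=1$, it then multiplies by $X_1$ to obtain $X_{2e+1}$. The total number of extra reductions is therefore
$$Z=\sum_{j=1}^N\Big(\mathbf 1\big[U_{2e_{j-1}}<\gamma U_{e_{j-1}}^2\big]+k_j\,\mathbf 1\big[U_{2e_{j-1}+1}<\gamma U_{2e_{j-1}}U_1\big]\Big).\tag{1}$$

**Definition 1 (real and ideal channel).** *The observable of an execution is the pair $(|k|,Z)$. The* real row *$P_k$ is its distribution. The* ideal row *$Q_k$ is its distribution when the $U_f$ in (1) are replaced by independent uniform variables on $[0,1)$.*

The set $\mathcal O$ of observables has at most $3N^2$ elements. Our timing model is that the measured time is a function of $(|k|,Z)$ and of independent noise. In particular, blinding, unblinding and conversions of representation take data-independent time. We let the attacker see $(|k|,Z)$ itself, so our upper bounds hold for every such function.

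**Definition 2 (leakage).** *For a nonempty set $\mathcal K$ of keys, the leakage after $n$ observations is*
$$\mathcal L_{\mathcal K}(n)\triangleq\log\sum_{o_1,\dots,o_n\in\mathcal O}\ \max_{k\in\mathcal K}\ \prod_{t=1}^nP_k(o_t).$$

For a prior $\pi$ on $\mathcal K$, the optimal one-try success probability satisfies $P_{succ}(n)\le2^{\mathcal L_{\mathcal K}(n)}\max_k\pi(k)$, with equality if $\pi$ is uniform. Thus $\mathcal L_{\mathcal K}(n)$ is the largest min-entropy leakage over all priors on $\mathcal K$. It is at most the logarithm of the number of distinct rows $P_k$ with $k\in\mathcal K$, and converges to this value as $n\to\infty$ [4].

The following statistic will take over the role that the Hamming weight has in [4].

**Definition 3 (profile).** *For $1\le r\le N$, the* $r$-profile *of a key consists of its first $r$ bits and of the number of occurrences of each $r$-bit word as a contiguous substring.*

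There are at most $2^r(N+1)^{2^r}$ profiles. Each of them determines $|k|$.

## 4 From Modular Arithmetic to a Hidden Markov Model

**Theorem 1.** *There is a constant $c_0>0$ such that, with $\delta=2^{-c_0\sqrt N}$, the set*
$$\mathcal G=\{k:\|P_k-Q_k\|_1\le\delta\}$$
*of* good *keys has at least $(1-\delta)2^N$ elements.*

The set $\mathcal G$ depends on $(N,M,R)$, but not on the attacker or on the number of observations. We first prove two estimates for exponential sums, and then use them in a hybrid argument.

*Exponential sums.* Fact (F1) handles exponents somewhat below $\sqrt p$. To pass this point we need square-root cancellation in two variables.

**Lemma 1.** *If $G\in\mathbb F_p[X,Y]$ is indecomposable of degree $d$ and $p>2d^4+1$, then $|S_1(1)|\le(4d+5)^2p$.*

*Proof.* Let $q=p^\nu$, and let $n_t$ be the number of solutions of $G=t$ in $\mathbb F_q^2$. Always $0\le n_t\le dq$. Orthogonality of characters, (F2) and (F3) give, for large $\nu$,
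$$\sum_{a\in\mathbb F_q^*}|S_\nu(a)|^2=q\sum_{t\in\mathbb F_q}(n_t-q)^2\le q\,(q\cdot d^4q+d\cdot d^2q^2)\le2d^4q^3.\tag{2}$$

Suppose that $w=\max_jw_j\ge3$ in (F4). For $a\in\mathbb F_p^*$, let $\sigma$ be an automorphism of $\overline{\mathbb Q}$ sending $\psi_p(1)$ to $\psi_p(a)$. Then $S_\nu(a)=\sum_j\epsilon_j\sigma(z_j)^\nu$. The $\sigma(z_j)$ are distinct, so the Cesàro mean over $\nu$ of $|S_\nu(a)|^2/p^{\nu w}$ tends to $\sum_{j:\,w_j=w}\epsilon_j^2\ge1$. Summing over $a\in\mathbb F_p^*$ and using (2) yields $p-1\le2d^4$, a contradiction. Hence all $w_j\le2$, and (F4) gives the bound. ∎

**Lemma 2.** *Let $p$ exceed a suitable absolute constant. Let $F\in\mathbb F_p[X,Y]$ have total degree at most $p^{1/100}$ and positive degree in $Y$. Suppose that its leading coefficient $h(X)$ with respect to $Y$ has a simple nonzero root in $\overline{\mathbb F}_p$. Then, for every interval $I$ of at least $p^{2/5}$ positive integers,*
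$$\mathbb E_{f\in I}\big|\mathbb E_{x\in\mathbb F_p^*}\psi_p(F(x,x^f))\big|\le3p^{-1/1000}.$$

*Proof.* Let $\mathcal U$ be the set of integers in $[1,p^{1/50}]$ that are coprime to $p-1$. The number $p-1$ has $p^{o(1)}$ divisors, so inclusion–exclusion gives $|\mathcal U|\ge p^{1/100}$. Put
$$A(x,y)=\mathbb E_{u\in\mathcal U}\,\psi_p(F(x^u,y^u)).$$
Each map $x\mapsto x^u$ permutes $\mathbb F_p^*$. The inner average in the statement therefore equals $\mathbb E_xA(x,x^f)$.

Expanding $\sum_{x,y\in\mathbb F_p}|A(x,y)|^{200}$ gives an average, over $\mathcal U^{200}$, of complete sums with phases
$$G=\sum_{u\in\mathcal U}n_uF(X^u,Y^u),\qquad n_u\in\mathbb Z,\ |n_u|\le100.$$
All the $n_u$ vanish for at most a fraction $100!/|\mathcal U|^{100}\le100!/p$ of the tuples. For any other tuple, let $u$ be largest with $n_u\ne0$. The leading coefficient of $G$ in $Y$ is $n_uh(X^u)$, which has a simple root. The leading coefficient of a decomposable polynomial is a constant times a proper power. Hence $G$ is indecomposable. Its degree is at most $p^{3/100}$, so Lemma 1 applies, and
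$$\sum_{x,y\in\mathbb F_p}|A(x,y)|^{200}=O(p^{1.06}).$$

Call $x\in\mathbb F_p^*$ *long* if its order is at least $(p-1)p^{-1/10}$. By the divisor bound, all but a fraction $p^{-1/20}$ of the elements are long. If $x$ is long, each $y$ equals $x^f$ for at most $p^{1/10}$ residues $f$ modulo $p-1$. Therefore
$$\sum_{f\bmod(p-1)}\mathbb E_x\big[\mathbf 1_{x\text{ long}}\,|A(x,x^f)|^{200}\big]=O(p^{0.16})\le p^{1/5}.$$
The interval $I$ meets each residue class at most $1+|I|/(p-1)$ times. The average of the same quantity over $f\in I$ is thus at most $2p^{-1/5}$. By Jensen's inequality,
$$\mathbb E_{f\in I}\mathbb E_x|A(x,x^f)|\le p^{-1/20}+(2p^{-1/5})^{1/200}\le3p^{-1/1000}.\qquad∎$$

*The hybrid argument.* Put $H=2^{\lfloor\kappa\sqrt N\rfloor}$ and $l=28\log H$, where the constant $\kappa>0$ is small enough that
$$3H^{8l+4}\,2^{-\alpha N/1000}\le2^{-l}.\tag{3}$$
The *cell* of $X_f$ is $\xi_f=\lfloor HX_f/M\rfloor\in\{0,\dots,H-1\}$. A *local test* is a product
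$$\Phi=\prod_{j=1}^Ng_j,\qquad g_j=g\big(k_j,\xi_1,\xi_{e_{j-1}},\xi_{2e_{j-1}},\xi_{2e_{j-1}+1}\big),$$
where $g$ is a complex function with $|g|\le1$. In the ideal model we set $X_f=\lfloor MU_f\rfloor$, so that the $X_f$ are independent and uniform in $\mathbb Z_M$.

**Proposition 1.** *Every local test satisfies $\mathbb E_k\,|\mathbb E_{\rm real}\Phi-\mathbb E_{\rm ideal}\Phi|\le3N/H$.*

*Proof.* The indicator of a cell has mass at most $2+\ln M\le H$. Consequently:

(∗) a function of $s$ cells that is bounded by 1 is a linear combination, of mass at most $H^{2s}$, of characters in the corresponding $X_f$.

For $0\le i\le N$, let $\mathbb E^{(i)}$ denote expectation when the $X_f$ with $f<2^{i+1}$ are real and the others are independent and uniform. Then $\mathbb E^{(N)}\Phi=\mathbb E_{\rm real}\Phi$. Hybrid 0 differs from the ideal model only in that $X_1$ is a unit. This changes the expectation by at most $2^{1-\alpha N}\log M\le1/H$. It remains to prove, for $1\le i\le N$, that
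$$\mathbb E_k\,|\mathbb E^{(i)}\Phi-\mathbb E^{(i-1)}\Phi|\le2/H.\tag{4}$$

Write $e=e_{i-1}$. In both hybrids, integrate out the variables with index at least $2^{i+1}$. This replaces $\prod_{j\ge i}g_j$ by a function of $(\xi_1,\xi_e,\xi_{2e},\xi_{2e+1})$. The function depends on $k$, is bounded by 1, and is the same in both hybrids. Split it according to the $H^4$ values of its arguments, and expand the indicators of the last two cells in characters. The terms with trivial character agree in the two hybrids. The other terms vanish in hybrid $i-1$. So the left side of (4) is at most $H^6\max\mathbb E_k|B(k)|$, where
$$B(k)=\mathbb E_{x\in\mathbb Z_M^*}\Big[\prod_{j<i}g_j\cdot\mathbf 1[\xi_1=\zeta,\ \xi_e=\zeta']\cdot\psi_M\big(R(a+bx)x^{2e}\big)\Big].$$
The maximum is over cells $\zeta,\zeta'$ and pairs $(a,b)\ne(0,0)$ in $\mathbb Z_M^2$. We show that $\mathbb E_k|B(k)|\le2H^{-7}$, which gives (4).

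As $M$ is squarefree, there is a prime $p\mid M$ with $(a,b)\not\equiv(0,0)\pmod p$. For an integer polynomial $h$, the average of $\psi_M(h(x))$ over $\mathbb Z_M^*$ factors over the primes dividing $M$. Its modulus is thus at most that of the average of $\psi_p((M/p)^{-1}h(x))$ over $\mathbb F_p^*$. We may therefore estimate such averages modulo $p$.

*Case $i\le l+1$.* The integrand involves at most $2l+1$ cells, all with index below $2^i\le2e$. Expand by (∗). Each resulting phase is nonconstant modulo $p$, because the terms of $R(a+bx)x^{2e}$ cannot cancel against lower ones. Its degree is less than $2^{l+2}$. By (F1) and (3),
$$|B(k)|\le H^{4l+2}\,2^{l+3}p^{-1/2}\le2^{-l}\le H^{-7}.$$

*Case $i>l+1$.* Put $m=i-1-l$ and write $e=2^lf+w$. Here $f=e_m$ is uniform in $[2^m,2^{m+1})$, and $w$ is independent of $f$ and uniform in $[0,2^l)$. The integrand of $B$ is $\Psi(f,x)\Theta(f,w,x)$, where $\Psi=\prod_{j\le m}g_j$ and $\Theta$ collects the remaining factors. Two applications of the Cauchy–Schwarz inequality remove $\Psi$:
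$$\begin{aligned}(\mathbb E_k|B|)^4&\le\Big(\mathbb E_{f,x,x'}\big|\mathbb E_w\Theta(f,w,x)\overline{\Theta(f,w,x')}\big|\Big)^2\\&\le\mathbb E_{w,w'}\mathbb E_f\big|\mathbb E_x\Theta(f,w,x)\overline{\Theta(f,w',x)}\big|^2.\end{aligned}\tag{5}$$
The pairs with $w=w'$ contribute at most $2^{-l}$.

Fix $w\ne w'$ and put $y=x^f$. The last integrand in (5) is the product of
$$\psi_M\big(R(a+bx)(x^{2w}-x^{2w'})\,y^{2^{l+1}}\big)$$
and of a function of at most $4l+2$ cells. This function is bounded by 1 and does not depend on $f$. Each of the cells is that of $Rx$, or of some $Rx^ty^{2^j}$ with $0\le j\le l$ and $0\le t<2^j$. By (∗), the integrand is a linear combination, of mass at most $H^{8l+4}$, of terms $\psi_M(F(x,x^f))$. The polynomials $F$ do not depend on $f$ and have degree less than $2^{l+2}\le p^{1/100}$. Their leading coefficient in $Y$ is
$$R(a+bX)(X^{2w}-X^{2w'}).$$
Modulo $p$, the last factor has at least two simple nonzero roots. At most one of them is a root of $a+bX$. So the leading coefficient has a simple nonzero root.

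If $2^m\ge p^{2/5}$, Lemma 2 gives
$$\mathbb E_f|\mathbb E_x\psi_M(F(x,x^f))|\le3p^{-1/1000}.$$
If $2^m<p^{2/5}$, then $F(X,X^f)$ has degree less than $2^{i+1}=2^{m+l+2}\le p^{0.41}$. It is nonconstant modulo $p$, since the leading part contributes only exponents at least $2^i$ and the other terms only smaller ones. The same bound then follows from (F1).

By (5) and (3), $(\mathbb E_k|B|)^4\le2\cdot2^{-l}=2H^{-28}$, which is enough. ∎

*Proof (of Theorem 1).* In both models $0\le U_f-\xi_f/H<2/H$. Consider an operation with output $U$ and inputs $U',U''$. It has an extra reduction exactly when $D=U-\gamma U'U''$ is negative. Let $\tilde D$ be obtained from $D$ by replacing each $U_f$ with $\xi_f/H$. Then $|D-\tilde D|\le6/H$.

Let $\mathcal E$ be the event that $|\tilde D|>6/H$ for every operation performed. On $\mathcal E$ the cells determine the extra reductions, so $z^Z\mathbf 1_{\mathcal E}$ is a local test whenever $|z|=1$. In the ideal model each output is uniform and independent of the inputs of its operation. Hence $\mathcal E$ fails there with probability $O(N/H)$. By Proposition 1 with $z=1$, the same holds in the real model on average over $k$. A second use of Proposition 1 gives
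$$\mathbb E_k\,|\mathbb E_{\rm real}z^Z-\mathbb E_{\rm ideal}z^Z|=O(N/H)\qquad(|z|=1).$$
Since $0\le Z\le2N$, Fourier inversion yields $\mathbb E_k\|P_k-Q_k\|_1=O(N^2/H)$. Markov's inequality proves the theorem with $c_0=\kappa/3$. ∎

## 5 Bounds and Asymptotic Behaviour

*Upper bounds.* Our main result on leakage is the following.

**Theorem 2.**

1. *For fixed $r$, any two good keys $k,k'$ with the same $r$-profile satisfy $\|P_k-P_{k'}\|_\infty=O_r(N^{-r/2})$.*
2. *For a fixed integer $a\ge1$ and all $n\le N^a$, we have $\mathcal L_{\mathcal G}(n)=O_a(\log N)$.*
3. *For all $n\ge1$, we have $\mathcal L_{\mathcal G}(n)=O(\log N\cdot\log^2(nN))$.*

For a bounded number of observations, the equality of rows used in [4] can be relaxed to closeness of rows.

**Lemma 3.** *Suppose $\mathcal K$ is partitioned into $J$ classes, and $\|P_k-P_{k'}\|_\infty\le\eta\triangleq1/(3nN^2)$ within each class. Then $\mathcal L_{\mathcal K}(n)\le\log J+2$.*

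*Proof.* Choose $k^*$ in a class. Every row of that class is bounded entrywise by $P_{k^*}+\eta$. The class therefore contributes at most $(1+|\mathcal O|\eta)^n\le(1+1/n)^n<4$ to the sum in Definition 2. ∎

We next study the ideal rows. They are defined, and our statements about them hold, for every real $\gamma\in[\alpha,1]$.

The *operation word* $\omega_1\cdots\omega_T$ of $k$ is obtained by the substitution $0\mapsto\mathtt s$, $1\mapsto\mathtt{sm}$, so $T=N+|k|$. We mark its first letter. The *$r$-window at $j$* consists of the last $\min(r,j)$ letters of $\omega_1\cdots\omega_j$, with the mark if present.

Keys with the same $r$-profile have the same multiset of $r$-windows. Indeed, the windows ending in the first $r$ rounds are determined by the first $r$ bits. Those ending in a round $j>r$ are determined by $k_{j-r+1}\cdots k_j$.

Condition on $V_0\triangleq U_1=v$. The outputs $V_1,\dots,V_T$ of the operations are independent and uniform, and $Z=\sum_jW_j$, where
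$$W_j=\begin{cases}\mathbf 1[V_j<\gamma V_{j-1}^2]&\text{if }\omega_j=\mathtt s,\\ \mathbf 1[V_j<\gamma vV_{j-1}]&\text{if }\omega_j=\mathtt m.\end{cases}$$
Define
$$F_j(y,v)=\mathbb E\big[(1+y)^{W_1+\dots+W_j}\mid V_0=v\big],\qquad F_0=F_{-1}=1,\qquad\rho_j=F_j/F_{j-1}.$$
The characteristic function of $Z$ in the ideal model is
$$\chi_k(\theta)=\int_0^1F_T(e^{\mathrm i\theta}-1,v)\,dv.$$

**Lemma 4.** *Each $F_j$ is a polynomial in $(y,v)$. For complex $|y|\le1/6$ and $|v|\le1$ we have $|\rho_j-1|\le1/2$. Hence, on this domain,*
$$F_T=\exp\Lambda_k,\qquad\Lambda_k\triangleq\sum_{j=1}^T\ln\rho_j,\qquad|\ln\rho_j|\le1.$$
*The coefficients of $y,\dots,y^r$ in $\ln\rho_j$ are polynomials in $v$ of degree $O_r(1)$. They are determined by $\gamma$ and the $r$-window at $j$.*

*Proof.* Let $m_{j,s}(v)=\mathbb E[W_{j-s+1}\cdots W_j\mid V_0=v]$ for $1\le s\le j$. Integrating out $V_j,V_{j-1},\dots$ in turn shows that $m_{j,s}$ is a monomial in $v$, determined by the $s$-window at $j$. Its coefficient is the probability $m_{j,s}(1)$. Thus $|m_{j,s}(v)|\le1$ for complex $|v|\le1$.

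Expand $\prod_{t\le j}(1+yW_t)$ over subsets of $\{1,\dots,j\}$. Group the subsets containing $j$ by their maximal final interval $\{j-s+1,\dots,j\}$. Given $V_0$, the $W_t$ in this interval are jointly independent of $W_1,\dots,W_{j-s-1}$. So $F_j=F_{j-1}+\sum_{s=1}^jy^sm_{j,s}F_{j-s-1}$. Equivalently,
$$\rho_j=1+\sum_{s=1}^j\frac{y^s\,m_{j,s}}{\rho_{j-1}\cdots\rho_{j-s}},\qquad\rho_0=1.\tag{6}$$
Induction on $j$ gives $|\rho_j-1|\le\sum_{s\ge1}3^{-s}=1/2$.

For the last assertion, use induction on $r$. To compute (6) modulo $y^{r+1}$ we need, for $t\le s\le r$, the monomial $m_{j,s}$ and the series $\rho_{j-t}$ modulo $y^{r-s+1}$. The latter is determined by the $(r-s)$-window at $j-t$, which lies within the $r$-window at $j$. The degree bound follows because there are finitely many $r$-windows. ∎

**Lemma 5.** *There is a constant $c>0$ such that $|F_T(e^{\mathrm i\theta}-1,v)|\le\exp(-cN\theta^2)$ for all real $|\theta|\le\pi$ and $v\in[0,1]$.*

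*Proof.* Select the squarings of rounds $2,5,\dots,3\lfloor N/3\rfloor-1$. Their positions $j$ are at least 3 apart and satisfy $2\le j<T$. Condition on all the $V_t$ at unselected positions. Then $Z$ is a constant plus the sum of the independent variables $W_j+W_{j+1}$ over the selected $j$.

Suppose that $V_{j-1}\in[1/2,2/3]$ and $V_{j+1}\ge3/4$. Then $W_j+W_{j+1}$ equals 1 if $V_j<\gamma/4$, and equals 0 if $1/2<V_j<3/4$. Its conditional characteristic function therefore has modulus at most $1-\frac\gamma2(1-\cos\frac\theta2)$. The supposed events are independent for different selected $j$, and each has probability $1/24$. The modulus in the statement is thus at most $\big(1-\frac\gamma{48}(1-\cos\frac\theta2)\big)^{\lfloor N/3\rfloor}$, which implies the claim. ∎

**Proposition 2.** *For fixed $r$, any two keys with the same $r$-profile satisfy $\|Q_k-Q_{k'}\|_\infty=O_r(N^{-r/2})$.*

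*Proof.* By Lemma 4, $\Lambda_k-\Lambda_{k'}$ is divisible by $y^{r+1}$ and bounded by $4N$. The Schwarz lemma bounds it by $4N(6|y|)^{r+1}$. We use the inequality $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$ and Lemma 5. For real $|\theta|\le1/6$ they give
$$|\chi_k(\theta)-\chi_{k'}(\theta)|\le4N(6|\theta|)^{r+1}\exp(-cN\theta^2).$$
For $1/6<|\theta|\le\pi$ the same inequality follows from Lemma 5 alone. The integral of the right side is $O_r(N^{-r/2})$. As $|k|=|k'|$, Fourier inversion concludes the proof. ∎

We need one more estimate. Put $\mu=\gamma(N-1)/3$ and $\beta=\gamma|k|/2$. The coefficient of $y$ in $\Lambda_k$ is $\sum_jm_{j,1}=\gamma v^2+\mu+\beta v$. For complex $|\theta|\le1/7$ we have $|e^{\mathrm i\theta}-1|\le1/6$. Since $|\Lambda_k|\le2N$, it follows that for such $\theta$ and for $|v|\le1$,
$$F_T(e^{\mathrm i\theta}-1,v)=\exp\big(\mathrm i\theta(\mu+\beta v)+O(|\theta|+N|\theta|^2)\big).\tag{7}$$

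*Proof (of Theorem 2).* Part 1 follows from Proposition 2 and the definition of $\mathcal G$. For part 2, apply Lemma 3 to the partition of $\mathcal G$ by $r$-profiles, with $r=2a+5$.

For part 3, put $s=\lceil\log(12nN^2)\rceil$. If $s>c_0\sqrt N$, the claim follows from $\mathcal L_{\mathcal G}(n)\le N$. Assume then that $s\le c_0\sqrt N$, so $\delta\le2^{-s}$. Define $\tau>0$ by $\exp(-cN\tau^2)=2^{-s}$. Then $\tau=O(\sqrt{s/N})=o(1)$, and Lemma 5 gives $|\chi_k(\theta)|\le2^{-s}$ for $\tau\le|\theta|\le\pi$. We shall describe $\chi_k$ on $[0,\tau]$ with few bits.

Move the path of integration in the definition of $\chi_k$ to the two segments $[0,v^*]$ and $[v^*,1]$, where $v^*=(1+\mathrm i)/2$. Write the two integrals as $e^{\mathrm i\theta\mu}A_0(\theta)$ and $e^{\mathrm i\theta(\mu+\beta)}A_1(\theta)$. The functions $A_0$ and $A_1$ are entire.

Suppose that $|\arg\theta|\le\pi/6$. Then $\mathrm{Im}(\theta v)\ge0$ on the first segment, and $\mathrm{Im}(\theta(v-1))\ge0$ on the second. By (7), $A_0$ and $A_1$ are bounded by $2^{O(s)}$ on the sector $|\arg\theta|\le\pi/6$, $|\theta|\le2\tau$. Also by (7), they are $O(1)$ on the disc $|\theta|\le2/N$.

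Cover $[0,\tau]$ by the disc with centre 0 and radius $1/N$, and by the discs with centres $\theta_j=(5/4)^j/N\le\tau$, $j\ge0$, and radii $\theta_j/4$. There are $O(\log N)$ discs. The bound $2^{O(s)}$ holds on the concentric discs of twice the radius. After rescaling a disc to radius 1, the $t$-th Taylor coefficient of $A_0$ or $A_1$ is therefore at most $2^{O(s)-t}$ in modulus.

On each disc, record the first $O(s)$ coefficients of both functions, using $O(s)$ bits for each. Record $|k|$ as well. With suitable constants, keys with the same record have functions $A_0$ that differ by at most $2^{-s}$ on $[0,\tau]$, and likewise for $A_1$. Their characteristic functions then differ by at most $2\cdot2^{-s}$ on $[0,\pi]$, and by conjugation on $[-\pi,\pi]$. If both keys are good, it follows that
$$\|P_k-P_{k'}\|_\infty\le2\cdot2^{-s}+2\delta\le1/(3nN^2).$$
A record has $O(s^2\log N)$ bits, so Lemma 3 gives part 3. ∎

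**Corollary 1.** *There is a constant $c_1>0$ such that, under the uniform prior on all of $\{0,1\}^N$, we have $P_{succ}(n)\le2\delta$ for all $n\le2^{c_1\sqrt{N/\log N}}$.*

*Proof.* Keys outside $\mathcal G$ contribute at most $\delta$. Good keys contribute at most $2^{\mathcal L_{\mathcal G}(n)-N}$, which is at most $2^{-N/2}\le\delta$ if $c_1$ is small. ∎

*A lower bound.* The constant in Theorem 2(2) must grow with $a$. In particular, the bound $K\le N+1$ of [4] does not carry over to Montgomery arithmetic.

**Theorem 3.** *For every fixed integer $A\ge1$ there is an integer $a$ such that $\mathcal L_{\mathcal G}(N^a)\ge A\log N$ for all sufficiently large $N$. In particular, the real channel has $N^{\omega(1)}$ distinct rows.*

The proof shows that timing is sensitive to the lengths of the runs of squarings. At $v=0$, the letters $\mathtt m$ cause no extra reductions and different runs of $\mathtt s$ are independent. A run of length $b$ other than the initial run contributes to $F_T(y,0)$ a factor $\Pi_b(y)$ that depends only on $b$ and $\gamma$. Put $\Pi_0=1$, $\sigma_0=1$ and $\sigma_b=\Pi_b/\Pi_{b-1}$.

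**Lemma 6.** *As power series in $y$, $\sigma_b-\sigma_{b-1}=\lambda_by^b+O(y^{b+1})$, where $\lambda_b$ is a polynomial in $\gamma$. For each $\gamma\in(0,1]$, infinitely many $\lambda_b$ are nonzero.*

*Proof.* Let $m_s$ be the probability that $s$ consecutive squarings in such a run all have extra reductions. It is a monomial in $\gamma$. The $\sigma_b$ satisfy (6) with $m_s$ in place of $m_{j,s}$. Subtracting consecutive instances gives
$$\sigma_b-\sigma_{b-1}=\frac{y^bm_b}{\sigma_{b-1}\cdots\sigma_0}-\sum_{s=1}^{b-1}y^sm_s\,\frac{\sigma_{b-1}-\sigma_{b-s-1}}{\sigma_{b-1}\cdots\sigma_{b-s-1}}.$$
The expansion follows by induction, with $\lambda_b=m_b-\sum_{s=1}^{b-1}m_s\lambda_{b-s}$. This recursion says that
$$\Big(1+\sum_{s\ge1}m_sz^s\Big)\Big(1-\sum_{b\ge1}\lambda_bz^b\Big)=1.$$
Now $s$ consecutive extra reductions force $s+1$ independent uniform variables to be decreasing. Hence $0<m_s\le1/(s+1)!$, and the first factor is entire and nonconstant. If the second factor were a polynomial, it would have no zeros and so would be constant. This is a contradiction. ∎

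*Proof (of Theorem 3).* Constants may now depend on $A$. Put $d=4A+1$. By Lemma 6 and the compactness of $[\alpha,1]$, for each $\gamma$ we can choose $2\le b_1<\dots<b_d=O(1)$ such that every $|\lambda_{b_j+1}|$ is $\Omega(1)$, uniformly in $\gamma$.

Let $g=\lfloor N^{1/4}\rfloor$. Let $B_b=0^{b-1}1$, a word whose operation word is $\mathtt s^b\mathtt m$. For $t\in\{0,\dots,g\}^d$ form the concatenation
$$1\cdot\prod_{j=1}^d\big(B_{b_j-1}B_{b_j+1}\big)^{t_j}\big(B_{b_j}B_{b_j}\big)^{g-t_j}.$$
These words have a common weight and a common length $h=O(N^{1/4})$. By Theorem 1, at most a fraction $2^h\delta=o(1)$ of the prefixes of length $N-h$ have a completion outside $\mathcal G$. Choose a prefix of weight at least $N/3$ all of whose completions are good. Appending the words above gives $(g+1)^d$ good keys $k(t)$, with a common value $\beta=\Theta(N)$.

Let $t\ne t'$, let $j$ be the first index at which they differ, and put $b=b_j$ and $r=b+1$. The two operation words have the same length. They differ only in the lengths of non-initial runs that have length at least $b-1$ in both. Lengthening such a run by one letter adds one window $\mathtt s^b$ and leaves the other $b$-windows unchanged. So the two words have the same multiset of $b$-windows.

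The terms $\ln\rho_i$ belonging to the common prefix are equal for the two keys, and only $O(N^{1/4})$ terms remain. Lemma 4 therefore gives
$$\Lambda_{k(t)}-\Lambda_{k(t')}=D(v)\,y^r+O(N^{1/4}|y|^{r+1}),\tag{8}$$
where $D$ is a polynomial of bounded degree and $|D|=O(N^{1/4})$ on $[0,1]$. At $v=0$ the left side equals $\sum_i(t_i-t'_i)\ln(\sigma_{b_i+1}/\sigma_{b_i})$. By Lemma 6, $D(0)=(t_j-t'_j)\lambda_r$, so $|D(0)|=\Omega(1)$.

Take $\theta=u/\beta$ with $u\in[1,2]$. From (7) and (8),
$$\chi_{k(t)}(\theta)-\chi_{k(t')}(\theta)=e^{\mathrm i\theta\mu}(\mathrm i\theta)^r\Big(\int_0^1D(v)e^{\mathrm iuv}\,dv+O(N^{-3/4})\Big).$$
The integral is entire in $u$, and vanishes identically only if $D=0$. Its maximum modulus over $u\in[1,2]$ is thus a norm on the polynomials of bounded degree. By equivalence of norms, this maximum is $\Omega(|D(0)|)=\Omega(1)$. Hence $\|Q_{k(t)}-Q_{k(t')}\|_1=\Omega(N^{-r})$.

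Since the keys are good, there is an integer constant $C$ such that any two of their real rows differ by at least $N^{-C}$ in some entry. Let $a=2C+1$. By Hoeffding's inequality, with probability at least $1/2$ the empirical frequencies of $N^a$ observations are all within $N^{-C}/3$ of the true probabilities. They then identify $t$. Using the uniform prior on the keys $k(t)$, we obtain
$$\mathcal L_{\mathcal G}(N^a)\ge d\log(g+1)-1\ge A\log N.\qquad∎$$

## 6 Application to Public-Key Cryptography

A public key often determines the secret key, so a bound on leakage is not yet a security statement. Moreover, when the CRT is used the moduli are themselves secret. The reduction below handles both points.

Let $\mathsf{Gen}$ be a probabilistic polynomial-time (PPT) key generator with security parameter $\ell$. We assume that a secret key contains one or two tuples $(N,M,R,k)$. Each private-key operation performs the corresponding exponentiations on independent uniform units. These units are independent of the request, of the reply and of all earlier events, as is the case for RSA blinding of invertible requests. In our timing model, disclosing the running times then reveals no more than a *timing oracle* that returns fresh independent samples from the rows $P_k$.

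Call a key pair *regular* if each of its tuples is admissible, satisfies $\ell^\alpha\le N\le\ell^{1/\alpha}$, and has $k$ good. A *game* is any experiment in which an attacker interacts with a challenger holding a key pair from $\mathsf{Gen}$, and then wins or loses. Inverting a random ciphertext and forging a signature under a chosen-message attack are examples.

**Theorem 4.** *Suppose that $\mathsf{Gen}$ outputs a regular key pair except with negligible probability. If every PPT attacker wins a given game with negligible probability, then so does every PPT attacker with access to the timing oracle.*

*Proof.* Let $\mathcal A$ make at most $n=\mathrm{poly}(\ell)$ timing queries. Suppose it wins with probability at least $\varepsilon=1/\mathrm{poly}(\ell)$ for infinitely many $\ell$.

Define an attacker $\mathcal B$ without a timing oracle. It runs $\mathsf{Gen}$ to obtain an independent *decoy* key pair. It then runs $\mathcal A$ against the true challenger. It answers the timing queries by executing the decoy's exponentiations on random units, which can be sampled with negligible error.

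For a constant $r$, the *label* of a regular key pair lists, for each tuple, the number $N$, the $r$-profile of $k$, and $\lfloor\gamma\ell^r\rfloor$. The number $J$ of labels is polynomial in $\ell$. By (1), changing $\gamma$ by $\Delta$ changes $Q_k$ by at most $2N\Delta$ in total variation. Together with Proposition 2 and goodness, this lets us choose $r$ so that, for large $\ell$, the oracle answers for key pairs with the same label are within $\varepsilon/(4n)$ in total variation.

For a regular key pair, let $f$ be the conditional winning probability of $\mathcal A$ minus $\varepsilon/4$, or 0 if this is negative. Put $f=0$ for other key pairs. Then $0\le f\le1$, and $\mathbb Ef\ge\varepsilon/2$ for infinitely many $\ell$. If the decoy has the label of the true key pair, then $\mathcal B$ wins with conditional probability at least $f$. Let $\mathbf 1_L$ indicate that a key pair is regular with label $L$. Up to a negligible term, $\mathcal B$ wins with probability at least
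$$\sum_L\mathbb E[\mathbf 1_L]\,\mathbb E[f\mathbf 1_L]\ \ge\ \sum_L\mathbb E[f\mathbf 1_L]^2\ \ge\ \frac{(\mathbb Ef)^2}J\ \ge\ \frac{\varepsilon^2}{4J}.$$
This is not negligible, contrary to the hypothesis. ∎

**Corollary 2.** *Consider RSA with two distinct $\ell$-bit primes $p,q$ and a private exponent uniform in $\mathbb Z^*_{(p-1)(q-1)}$. Suppose it is implemented as above, with or without the CRT, with $\alpha\le M/R<1$ for each modulus used. Then the conclusion of Theorem 4 holds.*

*Proof.* The modulus $M$ is $pq$, $p$ or $q$. In each case the exponent is uniform among the units modulo $\varphi(M)$, where $\varphi$ is Euler's function. There are $\Omega(M/\log\ell)$ such units. At most $2^{\ell/2+2}$ integers correspond to a key length $N<\ell/2$. All the other possible lengths satisfy $\ell/2\le N\le2\ell$ and give admissible triples. Summing Theorem 1 over these lengths shows that at most $M\cdot2^{-\Omega(\sqrt\ell)}$ of the remaining exponents are not good. So the key pair is regular except with negligible probability. ∎

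## 7 Conclusion and Further Work

We have analysed blinded square-and-multiply when the time depends on the numbers of Montgomery multiplications and extra reductions. The channel has superpolynomially many indistinguishability classes. Nevertheless, outside a negligible fraction of the keys, any fixed polynomial number of measurements leaks only $O(\log N)$ bits, without bucketing and without assumptions on the intermediate values.

Our constants are too poor to give a useful numerical bound at current key sizes. The leakage bounds concern the good keys, and we do not know whether the exceptional set can be removed. For the same reason, we do not cover RSA with a small fixed public exponent, where the modulus determines the private exponent. Theorem 4 concerns games with negligible winning probability, and says nothing about indistinguishability games. It would be useful to lift these restrictions, and to treat windowed exponentiation and bases drawn from a subgroup.

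## References

1. Aubry, Y., Perret, M.: A Weil theorem for singular curves. In: Arithmetic, Geometry and Coding Theory (Luminy, 1993). de Gruyter (1996)
2. Bodin, A., Dèbes, P., Najib, S.: Indecomposable polynomials and their spectrum. Acta Arith. 139 (2009); arXiv:0811.4029
3. Bombieri, E.: On exponential sums in finite fields, II. Invent. Math. 47, 29–39 (1978)
4. Boreale, M., Pampaloni, F., Paolini, M.: Asymptotic information leakage under one-try attacks. In: FOSSACS 2011. LNCS, vol. 6604, pp. 396–410 (2011)
5. Bourgain, J.: Mordell's exponential sum estimate revisited. J. Amer. Math. Soc. 18, 477–499 (2005)
6. Brumley, D., Boneh, D.: Remote timing attacks are practical. In: USENIX Security Symposium (2003)
7. Canetti, R., Friedlander, J., Konyagin, S., Larsen, M., Lieman, D., Shparlinski, I.: On the statistical properties of Diffie–Hellman distributions. Israel J. Math. 120, 23–46 (2000)
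8. Daskalakis, C., Papadimitriou, C.: Sparse covers for sums of indicators. Probab. Theory Related Fields 162 (2015)
9. Deligne, P.: La conjecture de Weil, II. Publ. Math. IHÉS 52, 137–252 (1980)
10. Diakonikolas, I., Kane, D.M., Stewart, A.: Optimal learning via the Fourier transform for sums of independent integer random variables. In: COLT 2016
11. Dugardin, M., Schindler, W., Guilley, S.: Stochastic methods defeat regular RSA exponentiation algorithms with combined blinding methods. J. Math. Cryptol. 15 (2021)
12. Garaev, M.Z.: Double exponential sums related to Diffie–Hellman distributions. Int. Math. Res. Not. (2005)
13. Heinrich, L.: A method for the derivation of limit theorems for sums of m-dependent random variables. Z. Wahrsch. Verw. Gebiete 60 (1982)
14. Hooley, C.: On exponential sums and certain of their applications. In: Journées Arithmétiques 1980. LMS Lecture Note Series, vol. 56 (1982)
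15. Kocher, P.C.: Timing attacks on implementations of Diffie-Hellman, RSA, DSS, and other systems. In: CRYPTO 1996. LNCS, vol. 1109, pp. 104–113 (1996)
16. Köpf, B., Dürmuth, M.: A provably secure and efficient countermeasure against timing attacks. In: CSF 2009, pp. 324–335
17. Köpf, B., Smith, G.: Vulnerability bounds and leakage resilience of blinded cryptography under timing attacks. In: CSF 2010, pp. 44–56
18. Lidl, R., Niederreiter, H.: Finite Fields, 2nd edn. Cambridge University Press (1997)
19. Lorenzini, D.: Reducibility of polynomials in two variables. J. Algebra 156, 65–75 (1993)
20. Montgomery, P.L.: Modular multiplication without trial division. Math. Comp. 44, 519–521 (1985)
21. Sato, H., Schepers, D., Takagi, T.: Exact analysis of Montgomery multiplication. In: INDOCRYPT 2004
22. Schindler, W.: A timing attack against RSA with the Chinese Remainder Theorem. In: CHES 2000. LNCS, vol. 1965 (2000)
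23. Schindler, W.: On the optimization of side-channel attacks by advanced stochastic methods. In: PKC 2005. LNCS, vol. 3386 (2005)
24. Schindler, W.: Exclusive exponent blinding may not suffice to prevent timing attacks on RSA. In: CHES 2015
25. Smith, D.M., Smith, G.: Tight bounds on information leakage from repeated independent runs. In: CSF 2017
26. Smith, G.: On the foundations of quantitative information flow. In: FOSSACS 2009. LNCS, vol. 5504, pp. 288–302 (2009)
27. Wan, D., Zhang, D.: Betti number bounds for varieties and exponential sums. arXiv:2501.12623 (2025)
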